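\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exmp}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\K}{\mathcal{K}}

\title{A classification of totally monotone phylogenetic diversity indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A phylogenetic diversity index shares out the edge lengths of a rooted tree among the species at its leaves. We consider indices that are defined on all rooted binary trees and are linear in the edge lengths, with coefficients that depend only on tree shape. Such an index is totally monotone if the effect of an extinction on the score of a survivor is non-negative, and so are all higher-order interactions between extinctions. We classify the totally monotone indices. They are exactly those that measure an expected loss of phylogenetic diversity under a random order of extinction, and each has a unique integral representation of an explicit form. The consistent ones make up a single one-parameter family, whose endpoints are the Equal Splits Index and the Fair Proportion Index. Monotonicity of bounded order does not suffice for this conclusion. Finally, every totally monotone index has a unique totally monotone extension to trees with polytomies.
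\end{abstract}

\section{Introduction}\label{sec:intro}
Conservation programmes must decide which species receive scarce funds, and evolutionary history is one of their criteria. The history spanned by a set of species is measured by its phylogenetic diversity~\cite{faith}. A diversity index divides this quantity into one score per species. The standard examples are the Fair Proportion Index (FP), on which the original EDGE ranking was built~\cite{isaac}, and the Equal Splits Index (ES)~\cite{redding}; see~\cite{survey} for a recent survey. There are many others. Manson and Steel~\cite{ms} defined the general class, and Frohn and Manson~\cite{fm} studied the polytope of its score vectors on a given tree. The aim behind the latter work is to select indices by their properties, and it names behaviour under extinction as a property to be addressed. The model for this programme is the theory of abundance-based diversity, where a few axioms lead to the one-parameter family of Hill numbers~\cite{leinster}.

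To our knowledge, no comparable theorem exists for phylogenetic diversity indices. The known characterizations isolate FP alone, either as the Shapley value~\cite{fuchs,ws} or by continuity under edge contraction~\cite{ms,msw}. Optimization methods select an index for one tree at a time~\cite{fm2}. Concerning extinction, it is known that the rankings of FP, ES and many other indices can be reversed by the loss of a few species~\cite{ffw,manson}. In this article we ask how the scores themselves should respond to extinction. We show that one requirement of this kind, together with the consistency condition of~\cite{ms}, leaves exactly one free parameter.

We start with the definitions. A \emph{tree} $T$ is a finite rooted tree, binary except in Section~\ref{sec:poly}. Its leaves are called \emph{taxa} and form the set $X$, and $|T|=|X|$. The pendant subtree rooted in a vertex $v$ is $T[v]$, its leafset $X[v]$ is a \emph{clade}, and $P(x)$ is the set of edges on the path from the root to $x$. For $\emptyset\neq Y\subseteq X$, the restriction $T|Y$ is the minimal subtree connecting $Y$, with vertices of out-degree one suppressed. Given edge lengths $\ell\geq 0$, the \emph{phylogenetic diversity} $\PD(Y)$ is the total length of $\bigcup_{y\in Y}P(y)$.

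\begin{definition}
A \emph{rule} $p$ assigns to every tree $T$ a probability distribution $p_T$ on its taxa, invariantly under isomorphisms of unlabelled rooted trees. We call $p_T(x)$ the \emph{share} of $x$. For $x\in Y\subseteq X$, the \emph{score} of $x$ when $Y$ is the set of survivors is
\begin{equation}\label{eq:score}
\varphi_Y(x)=\sum_{e=(u,v)\in P(x)}p_{T|(Y\cap X[v])}(x)\,\ell(e).
\end{equation}
\end{definition}

The coefficients of $\varphi_X$ satisfy the convexity, descent and neutrality conditions of~\cite{ms,fm}, and every diversity index of a tree comes from some rule. Thus a rule is an index that has been specified for all trees, and $\varphi_Y$ is this index recomputed on the surviving tree, with the root retained. FP is the rule $p_T(x)=1/|T|$, and ES is the rule $p_T(x)=2^{-|P(x)|}$. We write $p_T(C)=\sum_{x\in C}p_T(x)$ and call a rule \emph{consistent} if
\begin{equation}\label{eq:cons}
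p_T(x)=p_T(C)\,p_{T|C}(x)\qquad\text{for all trees $T$, clades $C$ and }x\in C.
\end{equation}
For positive shares this is the consistency condition of~\cite{ms,fm}: a clade divides what it receives in the same way, whichever edge it comes from.

Next, let $\Delta_y\varphi_Y(x)=\varphi_{Y\setminus\{y\}}(x)-\varphi_Y(x)$ be the gain of $x$ from the extinction of $y$.

\begin{definition}
A rule is \emph{$k$-monotone} if $\Delta_{y_1}\cdots\Delta_{y_j}\varphi_Y(x)\geq0$ for all $(T,\ell)$, all $Y\subseteq X$, all $1\leq j\leq k$ and all distinct $x,y_1,\dots,y_j\in Y$. It is \emph{monotone} if it is $1$-monotone, and \emph{totally monotone} if it is $k$-monotone for every $k$.
\end{definition}

Monotonicity says that an extinction never lowers the score of a survivor. The second order says that losing one relative does not reduce the gain from losing another. The marginal contribution $\PD(Y)-\PD(Y\setminus\{x\})$ satisfies these inequalities at every order, although it does not in general sum to $\PD(Y)$. They are also necessary if a score is to have its most direct interpretation, as the amount of history that is expected to disappear with the species.

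\begin{definition}
A rule is an \emph{expected-loss rule} if for every $(T,\ell)$ there is a random linear order $\prec$ on $X$, the order of extinction, such that
\[
\varphi_Y(x)=\E\bigl[\PD(\{y\in Y:y\succeq x\})-\PD(\{y\in Y:y\succ x\})\bigr]\qquad\forall\,x\in Y\subseteq X.
\]
\end{definition}

The law of $\prec$ may depend on $(T,\ell)$ in any way, but it must serve all survivor sets $Y$.

To describe our results, let $S_1,\dots,S_d$ be the \emph{sister subtrees} of a taxon $x$, that is, the pendant subtrees hanging off $P(x)$, listed from $x$ to the root. Let $n_i=|S_i|$ and $n=|T|$. Theorem~\ref{thm:main} states that the totally monotone rules and the expected-loss rules coincide, and that they are exactly the rules of the form
\begin{equation}\label{eq:int}
p_T(x)=\int\prod_{i=1}^d\frac{s^{n_i}+t^{n_i}}{2}\;d\mu(t,s)
\end{equation}
for a probability measure $\mu$ on $\Omega=\{(t,s):0\leq t\leq s\leq1\}$. The measure is unique. The extreme rules come from models in which independent background extinction is interrupted by pulses that sweep through the tree clade by clade. Theorem~\ref{thm:family} states that the consistent totally monotone rules are exactly
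\begin{equation}\label{eq:q}
p^q_T(x)=\frac{1}{[n]_q}\prod_{i=1}^d\frac{1+q^{n_i}}{2},\qquad [n]_q=1+q+\dots+q^{n-1},\qquad 0\leq q\leq1.
\end{equation}
Here $p^0$ is ES and $p^1$ is FP. We have not found the intermediate indices in the literature. We also show that at every unequal split a totally monotone rule lies between FP and ES, and that for no finite $k$ do consistency and $k$-monotonicity force~\eqref{eq:q}. All of these statements concern rules, so they assume linearity in the edge lengths and apply to indices defined on trees of every size.

Several ingredients come from other fields. Monotonicity is the population monotonicity of Sprumont~\cite{sprumont}, and expected losses are random order values in the sense of Weber~\cite{weber}. A uniformly random order gives FP~\cite{fuchs}. An order that keeps clades together, as in Winter's value for nested coalitions~\cite{winter}, gives ES. The inequalities of total monotonicity are those of Block and Marschak~\cite{bm}, and Falmagne~\cite{falmagne} proved that on a fixed finite set they characterize random orders. His theorem does not describe the solutions that are invariant across all trees, which is our task. The closest results of that kind assume full symmetry between the players or concern other structures: the integral representation of semivalues~\cite{dnw}, Gnedin's theorem on composition structures~\cite{gnedin}, and the work on invariant random orders in~\cite{bbj,jt}. We borrow Gnedin's encoding by closed subsets of $[0,1]$. Lastly, FP is known to be the average of the heightened evolutionary distinctiveness of~\cite{smm} over a uniform extinction probability, a result of Steel reported in~\cite[Section~4.2]{survey}. This is the case of~\eqref{eq:int} in which $\mu$ is uniform on the diagonal.

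The proof of~\eqref{eq:int} has two steps. First, a second moment argument shows that a totally monotone share depends only on the multiset $\{n_1,\dots,n_d\}$. By de Finetti's theorem it is then an expected product of moments of a random measure. Second, the requirement that shares sum to one on every tree forces these moments to satisfy the addition law of sine and cosine. This leaves the measure at most two atoms, $s$ and $t$.

Section~\ref{sec:not} collects notation and introduces the pulse models. Section~\ref{sec:main} contains the classification and its consequences. Section~\ref{sec:concl} lists open problems, and two technical proofs are given in the appendices.

\section{Notation and background}\label{sec:not}
We write $\bullet$ for the tree with one taxon and $A\vee B$ for the tree whose root has the subtrees $A$ and $B$. The tree $\bullet\vee\bullet$ is the \emph{cherry}, and the trees $(\cdots(\bullet\vee\bullet)\cdots)\vee\bullet$ are the \emph{caterpillars}. When $T$ and $x$ are fixed, we put
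\[
f(Y)=p_{T|(Y\cup\{x\})}(x)\qquad\forall\,Y\subseteq X\setminus\{x\}.
\]

\begin{lemma}\label{lem:shares}
Let $p$ be a rule.
\begin{enumerate}
\item The rule $p$ is $k$-monotone if and only if, for all $T$, $x$ and disjoint $A,B\subseteq X\setminus\{x\}$ with $1\leq|B|\leq k$,
\begin{equation}\label{eq:bm}
\sum_{C\subseteq B}(-1)^{|C|}f(A\cup C)\geq0.
\end{equation}
\item If $p$ is monotone, then all shares are positive.
\item If $p$ is totally monotone, then for all $T$ and $x$ there is a random set $D\subseteq X\setminus\{x\}$ with $f(Y)=\Pr(Y\subseteq D)$ for all $Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
\underline{1.:} Let $Y=A\cup B\cup\{x\}$ and apply the operators $\Delta_y$, $y\in B$, to the summand of~\eqref{eq:score} for the edge $e=(u,v)$. The result is zero if $B\not\subseteq X[v]$. Otherwise it is $\ell(e)$ times the sum~\eqref{eq:bm} for $A\cap X[v]$ and $B$. Hence~\eqref{eq:bm} is sufficient. For necessity, take $T\vee\bullet$ with length one on the two edges at the root and zero elsewhere. The scores of $x$ in this tree are the values of $f$.

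\underline{2.:} The tree $T$ is a restriction of a complete binary tree of some height $h$. There all shares equal $2^{-h}$ by symmetry, so $p_T(x)\geq2^{-h}$.

\underline{3.:} Define $\Pr(D=A)$ as the sum~\eqref{eq:bm} with $B=X\setminus(A\cup\{x\})$. These numbers are non-negative. By M\"obius inversion their sum over $A\supseteq Y$ is $f(Y)$, and $f(\emptyset)=1$.
\end{proof}

The edge lengths used for necessity are ultrametric, and scores are continuous in $\ell$. Therefore the definition of $k$-monotonicity is unchanged if we test only ultrametric trees with positive edge lengths.

For $(t,s)\in\Omega$ and $n\geq1$, let
\[
m_n(t,s)=\frac{s^n+t^n}{2},\qquad H_n(t,s)=\sum_{j=0}^{n-1}s^jt^{n-1-j}.
\]
Multiplying by $s-t$ verifies the polynomial identity $H_{a+b}=H_am_b+H_bm_a$. Thus, by induction on $T$,
\begin{equation}\label{eq:sum}
\sum_{x\in X}\prod_{i}m_{n_i}=H_{|T|},
\end{equation}
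where each product runs over the sister subtrees of $x$. Given a probability measure $\mu$ on $\Omega$, draw $(t,s)$ from $\mu$ and then draw $Z$ uniformly from $[t,s]$. We call $\mu$ \emph{admissible} if $Z$ is uniform on $[0,1]$. We have $\E[nZ^{n-1}\mid t,s]=H_n(t,s)$, and a distribution on a bounded interval is determined by its moments. Hence $\mu$ is admissible if and only if $\int H_n\,d\mu=1$ for all $n$. By~\eqref{eq:sum}, this holds if and only if~\eqref{eq:int} defines a rule. Observe that $s>0$ almost surely under an admissible measure.

Now, let $\K$ be the set of closed subsets of $[0,1]$ that contain $0$ and $1$. It is compact in the Hausdorff metric. A \emph{gap} of $K\in\K$ is a connected component of $[0,1]\setminus K$.

\begin{definition}
The \emph{pulse model} of $K\in\K$ is the following random order on the taxa of $T$. Give the taxa independent uniform times $U_x\in[0,1]$. Independently, order the children of every vertex uniformly at random, which arranges the taxa from left to right. Taxa whose times lie in the same gap of $K$ go extinct from left to right. All other pairs go extinct in the order of their times. The \emph{pulse rule} $p^K$ gives each taxon its probability of going extinct last.
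\end{definition}

The restriction of this order to $Y$ is distributed as the pulse model on $T|Y$. For $z\in[0,1]$, let $t_K(z)=\max(K\cap[0,z])$ and $s_K(z)=\min(K\cap[z,1])$. Let $\mu_K$ be the law of $(t_K(U),s_K(U))$ for a uniform $U$.

\begin{lemma}\label{lem:pulse}
The pulse rule $p^K$ is given by~\eqref{eq:int} with $\mu=\mu_K$.
\end{lemma}
\begin{proof}
Condition on $U_x$, and put $t=t_K(U_x)$ and $s=s_K(U_x)$. Up to a null event, a subtree $S_i$ to the left of $x$ disappears before $x$ if and only if all its times are below $s$. A subtree to the right does so if and only if all its times are below $t$. The two sides are equally likely, so $S_i$ disappears before $x$ with probability $(s^{n_i}+t^{n_i})/2$. These events are conditionally independent.
\end{proof}

\begin{exmp}\label{ex:q}
The set $K=[0,1]$ has no gaps and gives $\int_0^1u^{n-1}du=1/n$, which is FP. The set $K=\{0,1\}$ has a single gap and gives $2^{-d}$, which is ES. For $0<q<1$ and $K=\{0,1,q,q^2,\dots\}$, the identity $n=1+\sum_in_i$ yields
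\begin{equation}\label{eq:series}
p_T^K(x)=\sum_{j\geq0}(q^j-q^{j+1})\prod_{i=1}^d\frac{q^{jn_i}+q^{(j+1)n_i}}{2}=\frac{1-q}{1-q^n}\prod_{i=1}^d\frac{1+q^{n_i}}{2}.
\end{equation}
Hence every $p^q$ in~\eqref{eq:q} is a pulse rule. It is also consistent, because for a clade $C$ the ratio $p^q_T(x)/p^q_{T|C}(x)$ is the same for all $x\in C$.
\end{exmp}

The next lemma is proved in Appendix~\ref{app:mix} by a flow decomposition.

\begin{lemma}\label{lem:mix}
The map $K\mapsto\mu_K$ is weakly continuous. For every admissible $\mu$ there is a Borel probability measure $\pi$ on $\K$ with $\mu=\int\mu_K\,d\pi(K)$.
\end{lemma}

We also use de Finetti's theorem~\cite[Chapter~1]{kallenberg}. It states that an infinite exchangeable sequence in $[0,1]$ is conditionally independent and identically distributed, given a random probability measure $\nu$. In particular, its averages converge almost surely.

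\section{On the totally monotone diversity indices}\label{sec:main}
We first derive the integral representation, then complete the classification, and then impose consistency.

\subsection{A reduction to clade sizes}
The following estimate is a form of the averaging argument familiar from the theory of exchangeability.

\begin{lemma}\label{lem:avg}
Let $p$ be totally monotone, and fix $T$ and $x$. Let $F_1,\dots,F_{2N}\subseteq X\setminus\{x\}$ be such that $f(F_i)$ does not depend on $i$ and $f(F_i\cup F_j)$ does not depend on the pair $i\neq j$. Then, for every $Y\subseteq X\setminus\{x\}$,
\[
\Bigl|\frac1N\sum_{i\leq N}f(Y\cup F_i)-\frac1N\sum_{i>N}f(Y\cup F_i)\Bigr|\leq\sqrt{2/N}.
\]
\end{lemma}
\begin{proof}
Take $D$ from Lemma~\ref{lem:shares}.3. Let $\eta$ and $\eta'$ be the fractions of the first $N$ and of the last $N$ sets $F_i$ that are contained in $D$. With $a=f(F_1)$ and $b=f(F_1\cup F_2)$,
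\[
\E(\eta-\eta')^2=\frac{2Na+2N(N-1)b-2N^2b}{N^2}=\frac{2(a-b)}{N}\leq\frac2N.
\]
The quantity to be bounded is $|\E[\mathbf 1_{Y\subseteq D}(\eta-\eta')]|$, so the Cauchy--Schwarz inequality applies.
\end{proof}

\begin{proposition}\label{prop:sizes}
Let $p$ be totally monotone. Then $p_T(x)$ depends only on the multiset $\{n_1,\dots,n_d\}$.
\end{proposition}
\begin{proof}
First, we show that the shape of a sister subtree $S$ is irrelevant. Let $|S|\geq2$, let $y$ be a taxon of $S$, and let $S'$ arise from $S$ by removing $y$ and attaching it above the root. Let $T'$ be $T$ with $S$ replaced by $S'$. Take two trees $R,R'$ with $N$ new taxa each. Form $T^*$ from $T$ by substituting $R$ for $y$ in $S$, which gives a tree $S^*$, and then putting $S^*\vee R'$ in the place of $S$. Let $F_1,\dots,F_N$ be the singletons of $R$ and $F_{N+1},\dots,F_{2N}$ those of $R'$. In $T^*$, any two of these taxa form a cherry in their restriction with $x$, so Lemma~\ref{lem:avg} applies. For $Y=X\setminus\{x,y\}$, the value $f(Y\cup F_i)$ is $p_T(x)$ if $i\leq N$ and $p_{T'}(x)$ if $i>N$. Letting $N\to\infty$ gives $p_T(x)=p_{T'}(x)$. Moving each taxon of $S$ once in this way turns $S$ into a caterpillar. Hence only $|S|$ matters.

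Second, let $T'$ arise from $T$ by exchanging $S_i$ and $S_{i+1}$. Let $T^*$ be the tree in which $x$ has the sister subtrees
\[
S_1,\dots,S_{i-1},\underbrace{S_i,\dots,S_i}_{N},S_{i+1},\underbrace{S_i,\dots,S_i}_{N},S_{i+2},\dots,S_d.
\]
Let $F_1,\dots,F_{2N}$ be the leafsets of the copies of $S_i$ in this order, and let $Y$ consist of the remaining taxa other than $x$. Any two copies together with $x$ induce $(x\vee S_i)\vee S_i$, so Lemma~\ref{lem:avg} applies again. As before, it gives $p_T(x)=p_{T'}(x)$. Adjacent transpositions generate all permutations, and the claim follows.
\end{proof}

For a totally monotone rule we may therefore write $p(n_1,\dots,n_d)$ for $p_T(x)$. Arguments equal to zero are ignored.

\subsection{An integral representation}

\begin{proposition}\label{prop:moments}
Let $p$ be totally monotone. Then there is a random probability measure $\nu$ on $[0,1]$ whose moments $M_n=\int u^n\,d\nu(u)$ satisfy
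\[
p(n_1,\dots,n_d)=\E[M_{n_1}\cdots M_{n_d}]\qquad\forall\,d\geq0,\ n_1,\dots,n_d\geq1.
\]
\end{proposition}
\begin{proof}
Take a tree in which $x$ has $N$ sister subtrees with $N$ taxa each. Let $\xi_{ij}$ indicate whether the $j$th taxon of $S_i$ belongs to the random set $D$. If a set of positions has $n_i$ elements in row $i$, then all its entries equal one with probability $p(n_1,n_2,\dots)$. These probabilities determine the law of the array, so the laws for different $N$ are compatible. By Kolmogorov's extension theorem we obtain an infinite array $(\xi_{ij})_{i,j\geq1}$ with the same property.

Each row is exchangeable, so $u_i=\lim_NN^{-1}\sum_{j\leq N}\xi_{ij}$ exists almost surely. Fix $n_1,\dots,n_d\geq0$ and expand $\prod_{i\leq d}(N^{-1}\sum_{j\leq N}\xi_{ij})^{n_i}$. All but a fraction $O(1/N)$ of the terms involve distinct positions. Bounded convergence gives
\[
\E[u_1^{n_1}\cdots u_d^{n_d}]=p(n_1,\dots,n_d).
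\]
These mixed moments determine the law of $(u_1,\dots,u_d)$, and they are symmetric by Proposition~\ref{prop:sizes}. Hence $(u_i)_{i\geq1}$ is exchangeable, and de Finetti's theorem supplies $\nu$.
\end{proof}

So far we have not compared the shares of different taxa. The condition that they sum to one determines the form of $\nu$.

\begin{proposition}\label{prop:two}
In Proposition~\ref{prop:moments}, almost surely $\nu=\frac12(\delta_s+\delta_t)$ for some $(t,s)\in\Omega$.
\end{proposition}
\begin{proof}
For a tree $A$, let $W_A=\sum_{x}\prod_iM_{n_i}$, where $x$ runs over the taxa of $A$ and the product over the sister subtrees of $x$ in $A$. This is a polynomial in the moments, and
\[
W_\bullet=1,\qquad W_{A\vee B}=W_AM_{|B|}+W_BM_{|A|}.
\]
Let $|A|=|A'|$, and let $G=M_{c_1}\cdots M_{c_r}$ be any monomial. Choose trees $C_j$ with $|C_j|=c_j$ and compare
\[
(\cdots(A\vee C_1)\cdots)\vee C_r\qquad\text{with}\qquad(\cdots(A'\vee C_1)\cdots)\vee C_r.
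\]
A taxon of $C_j$ has sister subtrees of the same sizes in both trees, and so it has the same share. Since shares sum to one, $A$ and $A'$ receive the same total. This means $\E[(W_A-W_{A'})G]=0$. Now $W_A-W_{A'}$ is itself a linear combination of monomials. Hence $\E(W_A-W_{A'})^2=0$.

There are countably many trees. Thus, almost surely, $W_A=w_{|A|}$ depends only on $|A|$, and
\begin{equation}\label{eq:sine}
w_1=1,\qquad w_{a+b}=w_aM_b+w_bM_a\qquad\forall\,a,b\geq1.
\end{equation}
This is the sine addition law~\cite{aczel}, which we solve directly. We have $w_2=2M_1$, and the cases $b=1,2$ read
\[
w_{n+1}=M_1w_n+M_n,\qquad w_{n+2}=M_2w_n+2M_1M_n.
\]
Let $\sigma=(M_2-M_1^2)^{1/2}$ be the standard deviation of $\nu$. Then
\[
M_{n+1}=w_{n+2}-M_1w_{n+1}=\sigma^2w_n+M_1M_n,
\]
and therefore
\[
M_{n+1}\pm\sigma w_{n+1}=(M_1\pm\sigma)(M_n\pm\sigma w_n).
\]
By induction $M_n\pm\sigma w_n=(M_1\pm\sigma)^n$. With $s=M_1+\sigma$ and $t=M_1-\sigma$, we get $M_n=(s^n+t^n)/2$ for all $n$. The compactly supported measures $\nu$ and $\frac12(\delta_s+\delta_t)$ have the same moments, so they are equal. In particular $s,t\in[0,1]$.
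\end{proof}

\subsection{All totally monotone rules}

\begin{theorem}\label{thm:main}
For a rule $p$ on rooted binary trees, the following are equivalent:
\begin{enumerate}
\item $p$ is totally monotone.
\item $p$ is given by~\eqref{eq:int} for an admissible measure $\mu$.
\item $p=\int p^K\,d\pi(K)$ for a Borel probability measure $\pi$ on $\K$.
\item $p$ is an expected-loss rule.
\end{enumerate}
The measure $\mu$ is unique. The extreme points of the convex set of totally monotone rules are exactly the pulse rules $p^K$, $K\in\K$, and these are pairwise distinct.
\end{theorem}
\begin{proof}
\underline{$1\Rightarrow2$:} Let $\mu$ be the law of $(t,s)$ in Proposition~\ref{prop:two}. Then~\eqref{eq:int} holds, and $\mu$ is admissible because $p$ is a rule.

\underline{$2\Rightarrow3$:} This follows from Lemmas~\ref{lem:pulse} and~\ref{lem:mix}.

\underline{$3\Rightarrow4$:} Draw $K$ from $\pi$, and then draw $\prec$ from its pulse model. When the taxa of $Y$ go extinct in this order, the edge $(u,v)\in P(x)$ is lost together with $x$ if and only if $x$ is last in $Y\cap X[v]$. Pulse models are compatible with restriction, so this has probability $p_{T|(Y\cap X[v])}(x)$. The expected loss is therefore~\eqref{eq:score}.

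\underline{$4\Rightarrow1$:} Fix $(T,\ell)$ and $x$, and let $D=\{y:y\prec x\}$. By the same observation,
\[
\varphi_Y(x)=\sum_{e=(u,v)\in P(x)}\ell(e)\Pr\bigl((Y\cap X[v])\setminus\{x\}\subseteq D\bigr).
\]
Let $Y$ be the disjoint union of $A$, $B$ and $\{x\}$, and apply the operators $\Delta_y$, $y\in B$. The summand for $e$ becomes zero if $B\not\subseteq X[v]$. Otherwise it becomes $\ell(e)\Pr(A\cap X[v]\subseteq D,\ B\cap D=\emptyset)\geq0$.

\underline{Uniqueness:} The integral of every monomial in $m_1$ and $m_2$ is a share. These two functions separate the points of $\Omega$. By the Stone--Weierstrass theorem, $p$ determines $\mu$.

\underline{Extreme points:} Suppose $p^K=\int p^{L}\,d\pi(L)$. By uniqueness, $\mu_K=\int\mu_L\,d\pi(L)$. For $t<s$, the mass of $\mu_L$ at the point $(t,s)$ is $s-t$ if the interval $(t,s)$ is a gap of $L$, and zero otherwise. Hence almost every $L$ has each of the countably many gaps of $K$. The mass of $\mu_L$ on $\{t<s\}$ is the total length of the gaps of $L$, so almost every $L$ has no further gap. Thus $\pi=\delta_K$. This shows that the pulse rules are distinct and, by statement~3, that they are extreme.

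Conversely, let $p=\int p^L\,d\pi(L)$ be extreme. Conditioning $\pi$ on any set of positive measure must reproduce $p$. Hence each of the countably many shares $p^L_T(x)$ is almost surely equal to $p_T(x)$, and $p$ is a pulse rule.
\end{proof}

The two classical indices bound this class, and a single split suffices to recognize either of them.

\begin{corollary}\label{cor:between}
Let $p$ be totally monotone. Let $A$ and $B$ be the clades of the two children of a vertex of $T$, with $a=|A|<b=|B|$. Then
\[
\frac ab\leq\frac{p_T(A)}{p_T(B)}\leq1.
\]
Equality holds on the left if and only if $p$ is FP on all trees, and on the right if and only if $p$ is ES on all trees.
\end{corollary}
\begin{proof}
By~\eqref{eq:sum}, we have $p_T(A)=\int H_am_bG\,d\mu$ and $p_T(B)=\int H_bm_aG\,d\mu$, where $G$ is the product of the factors $m_{n_i}$ that arise above the vertex. Put $r=t/s$ and $\omega(c)=[c]_r/(1+r^c)$. Then $H_c/m_c=2\omega(c)/s$. So the two integrands are $\omega(a)$ and $\omega(b)$ times a common factor, which is positive almost surely.

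If $r=0$, then $\omega(c)=1$. If $r=1$, then $\omega(c)=c/2$. If $r=e^{-2\theta}$ with $\theta>0$, then $\omega(c)=\tanh(\theta c)/(1-r)$, which is strictly increasing, strictly concave and zero at $c=0$. Hence $a/b\leq\omega(a)/\omega(b)\leq1$, with equality on the left exactly for $r=1$ and on the right exactly for $r=0$. This proves the bounds. If $r=1$ almost surely, then $s=Z$ is uniform and $p$ is FP. If $r=0$ almost surely, then $\E s=2\E Z=1$, so $s=1$ and $p$ is ES. The converses are immediate.
\end{proof}

\subsection{All consistent totally monotone rules}
We call a rule \emph{commutative} if $p_T(x)$ does not change when the sister subtrees of $x$ are permuted. The share of $x$ under such a rule is unaffected by an error about the order in which its relatives branched off.

\begin{theorem}\label{thm:family}
For a rule $p$ on rooted binary trees, the following are equivalent:
\begin{enumerate}
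\item $p$ is consistent and totally monotone.
\item $p$ is consistent, monotone and commutative.
\item $p=p^q$ for some $q\in[0,1]$.
\end{enumerate}
The parameter $q$ is unique.
\end{theorem}
\begin{proof}
Example~\ref{ex:q} and Theorem~\ref{thm:main} give $3\Rightarrow1$, and Proposition~\ref{prop:sizes} gives $1\Rightarrow2$. Assume statement~2. Let $\beta(A,B)$ be the total share of $A$ in $A\vee B$. It is positive by Lemma~\ref{lem:shares}.2, and by consistency these numbers determine $p$. A taxon $x$ of $A$ has the share $p_A(x)\lambda(A;B,C)$ in $(A\vee B)\vee C$, where
\[
\lambda(A;B,C)=\beta(A,B)\,\beta(A\vee B,C).
\]
By commutativity, $\lambda(A;B,C)=\lambda(A;C,B)$. The odds $o(A,B)=\beta(A,B)/\beta(B,A)$ are equal to $\lambda(A;B,C)/\lambda(B;A,C)$ for every $C$. Applying this to all three pairs yields $o(A,B)=o(A,C)/o(B,C)$. Hence, with $w(A)=o(A,\bullet)$,
\[
w(\bullet)=1,\qquad\beta(A,B)=\frac{w(A)}{w(A)+w(B)}.
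\]
Define the real number $\kappa(A,B)=\kappa(B,A)$ by
\begin{equation}\label{eq:add}
w(A\vee B)=\frac{w(A)+w(B)}{1+\kappa(A,B)\,w(A)w(B)}.
\end{equation}
Then
\[
\frac{w(A)}{\lambda(A;B,C)}=w(A)+w(B)+w(C)+\kappa(A,B)\,w(A)w(B)w(C).
\]
The left side is symmetric in $B$ and $C$, so $\kappa(A,B)=\kappa(A,C)$. Since $\kappa$ is symmetric, it is a constant. By~\eqref{eq:add}, this constant determines $w$ and hence $p$.

Suppose $\kappa<0$. Positivity of $w(A\vee A)$ gives $w(A)^2<-1/\kappa$ for all $A$. But $w(A\vee A)\geq2w(A)$, so $w$ is unbounded, a contradiction. Next, in the tree with three taxa, the taxon outside the cherry has share at most $1/2$ by monotonicity. This means $2/(1+\kappa)=w(\bullet\vee\bullet)\geq1$. Thus $0\leq\kappa\leq1$.

Finally, $p^q$ satisfies statement~2, and~\eqref{eq:q} gives $w(\bullet\vee\bullet)=(1+q)^2/(1+q^2)$ for this rule. Its constant is therefore $\kappa=((1-q)/(1+q))^2$. This is a bijection of $[0,1]$ onto itself, so $p=p^q$ for exactly one $q$.
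\end{proof}

In the presence of total monotonicity, very little consistency is needed.

\begin{corollary}\label{cor:five}
A totally monotone rule that satisfies~\eqref{eq:cons} on the trees with five taxa is equal to $p^q$ for some $q\in[0,1]$.
\end{corollary}
\begin{proof}
In the tree $R$ with three taxa, the shares are $a=\int m_1^2\,d\mu$ inside the cherry and $b=\int m_2\,d\mu$ outside it. Consistency for the clade $R$ in $R\vee(\bullet\vee\bullet)$ and in $(R\vee\bullet)\vee\bullet$ gives $\int(am_2-bm_1^2)G\,d\mu=0$ for $G=m_2$ and $G=m_1^2$. Hence $\int(am_2-bm_1^2)^2d\mu=0$. The ratio $m_2/m_1^2=2(1+r^2)/(1+r)^2$ is strictly decreasing in $r=t/s\in[0,1]$, so $r$ is almost surely a constant $q$. Admissibility now reads $[n]_q\int s^{n-1}d\mu=1$, and~\eqref{eq:int} becomes~\eqref{eq:q}.
\end{proof}

In contrast, no finite part of total monotonicity is enough (proof in Appendix~\ref{app:sharp}).

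\begin{proposition}\label{prop:sharp}
For every $k\geq1$ there is a consistent $k$-monotone rule that is not totally monotone.
\end{proposition}

On a fixed tree, the scores $\varphi^q_X$ of the rules $p^q$ trace a rational curve from ES to FP inside the diversity index polytope. This curve is in general not a line segment, and it can produce new rankings.

\begin{exmp}
Let $T=R\vee R'$, where $R$ and $R'$ are caterpillars with three and four taxa, and let the edges above them have lengths $210$ and $140$. Let $y$ and $x$ be the taxa adjacent to the roots of $R$ and $R'$, with pendant edges of lengths $1$ and $35$. Then:
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $q=0$ (ES) & $q=1/2$ & $q=1$ (FP)\\
\midrule
$\varphi^q_X(y)=1+105\,(1+q^2)/[3]_q$ & $106$ & $76$ & $71$\\
$\varphi^q_X(x)=35+70\,(1+q^3)/[4]_q$ & $105$ & $77$ & $70$\\
\bottomrule
\end{tabular}
\end{center}
Every convex combination of ES and FP ranks $y$ above $x$, whereas $p^{1/2}$ ranks $x$ above $y$.
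\end{exmp}

Frohn and Manson~\cite{fm} ask for an index that best preserves a ranking under extinction. Among consistent totally monotone rules, and for listed extinction scenarios, this problem is tractable.

\begin{corollary}\label{cor:alg}
Let $(T,\ell)$ have $n$ taxa and rational edge lengths, and let $Y_1,\dots,Y_r\subseteq X$ be given. As $q$ ranges over $[0,1]$, the rankings by $\varphi^q_X,\varphi^q_{Y_1},\dots,\varphi^q_{Y_r}$ change at only $O(rn^4)$ points. A consistent totally monotone rule that minimizes the total number of pairs reversed between $X$ and the sets $Y_j$ can be found in polynomial time, with $q$ given as an algebraic number.
\end{corollary}
\begin{proof}
The polynomial $Q(q)=\prod_{c\leq n}[c]_q$ is positive on $[0,1]$. By~\eqref{eq:score} and~\eqref{eq:q}, each $Q(q)\varphi^q_Y(x)$ is a polynomial of degree less than $n^2$ with rational coefficients of polynomial size. The rankings are determined by the signs of $O(rn^2)$ differences of such polynomials. Those that are not identically zero have $O(rn^4)$ roots in total. All sign patterns of a family of univariate polynomials can be listed in polynomial time~\cite[Chapter~10]{bpr}, and we choose the best one. By Theorem~\ref{thm:family} no other rule needs to be considered.
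\end{proof}

\subsection{Trees with polytomies}\label{sec:poly}
We now allow every out-degree of at least two. The definitions of rules, monotonicity, consistency and pulse models remain the same. At an ancestor $v$ of $x$, the subtrees at the children of $v$ that do not contain $x$ form a \emph{side} of $x$. Its \emph{type} $\alpha_v$ is the multiset of their sizes.

\begin{theorem}\label{thm:poly}
A totally monotone rule on binary trees with measure $\mu$ has exactly one totally monotone extension to all rooted trees, namely
\begin{equation}\label{eq:poly}
p_T(x)=\int\prod_{v}\Bigl(\int_0^1\prod_{c\in\alpha_v}\bigl(us^c+(1-u)t^c\bigr)\,du\Bigr)d\mu(t,s),
\end{equation}
where $v$ runs over the ancestors of $x$. The consistent totally monotone rules on all rooted trees are exactly
\[
p^q_T(x)=\frac1{[n]_q}\prod_v\int_0^1\prod_{c\in\alpha_v}\bigl(u+(1-u)q^c\bigr)\,du,\qquad0\leq q\leq1.
\]
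\end{theorem}
\begin{proof}
\underline{Existence:} Use the same mixture of pulse models as for binary trees. It is totally monotone by the proofs of $3\Rightarrow4\Rightarrow1$ in Theorem~\ref{thm:main}. To compute its shares, order the children of $v$ by independent uniform labels. If the child above $x$ has label $u$, then each other child lies to its left independently with probability $u$. The proof of Lemma~\ref{lem:pulse} now gives~\eqref{eq:poly}.

\underline{Uniqueness:} Let $p$ be totally monotone on all rooted trees. Lemmas~\ref{lem:shares} and~\ref{lem:avg} hold with the same proofs. So does Proposition~\ref{prop:sizes}, when whole sides are copied and exchanged in its second step. Hence $p_T(x)$ depends only on the multiset of types of the sides of $x$.

Introduce an indeterminate $M_\alpha$ for each type $\alpha$, and attach the monomial $\prod_vM_{\alpha_v}$ to $x$. Let $\Lambda$ be the linear functional that maps each monomial to the corresponding share. Let $W_A$ be the sum of the monomials of the taxa of a tree $A$, and let $J$ be the ideal generated by all $W_A-W_{A'}$ with $|A|=|A'|$. Comparing $A$ and $A'$ below the same sequence of sides, as in Proposition~\ref{prop:two}, shows that $\Lambda$ vanishes on $J$.

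Call a polynomial \emph{binary} if it involves only types with one entry. We claim that each $M_\alpha$ is congruent modulo $J$ to a binary polynomial, and use induction on the number $r$ of entries of $\alpha$ that exceed one. Let $A$ be a tree whose root has one leaf as a child and, for each entry $c$ of $\alpha$, a binary subtree $B_c$ with $c$ taxa. Then
\[
W_A=(|\alpha|-r+1)\,M_\alpha+\sum_{c\in\alpha,\ c>1}W_{B_c}M_{\alpha(c)},
\]
where $\alpha(c)$ is $\alpha$ with the entry $c$ replaced by $1$. The left side is congruent to $W_{A'}$ for a binary tree $A'$. The sum is empty if $r=0$, and otherwise the induction hypothesis applies to it. This proves the claim. As $J$ does not depend on $p$, the values of $p$ on binary trees determine $\Lambda$.

\underline{Consistent rules:} By Theorem~\ref{thm:family}, a consistent totally monotone rule extends some $p^q$. The measure of $p^q$ satisfies $t=qs$ and $\int s^{n-1}d\mu=1/[n]_q$, so~\eqref{eq:poly} gives the stated formula. It is consistent by the argument in Example~\ref{ex:q}.
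\end{proof}

\section{Conclusions and future research}\label{sec:concl}
The diversity index polytope leaves many free coefficients on a large tree. If an index is to be consistent and to measure an expected loss of phylogenetic diversity on all trees, then Theorems~\ref{thm:main} and~\ref{thm:family} reduce the choice to one number $q$. The two standard indices are the extreme choices: FP corresponds to extinction that ignores the phylogeny, and ES to extinction that proceeds clade by clade. As with Hill numbers, one can report the whole profile $q\mapsto\varphi^q_X(x)$. If one species is above another along the entire profile, then every consistent totally monotone index agrees on their order.

Total monotonicity does not prevent the reversal of rankings, since FP is totally monotone and admits reversals~\cite{ffw}. Corollary~\ref{cor:alg} only finds the best rule of the family for given scenarios.

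Three questions remain open. First, Bordewich and Semple~\cite{bs} observed that FP and ES behave alike in extremal problems for the difference between phylogenetic diversity and summed scores, and asked which class of indices shares this behaviour. Corollary~\ref{cor:between} suggests the totally monotone rules as a candidate. Second, our shares depend only on tree shape. It would be useful to classify totally monotone scores that are non-linear in the edge lengths or that take the extinction risks of individual species as input. Third, one can ask for an analogue of Theorem~\ref{thm:main} for the cluster systems of~\cite{msw} and for phylogenetic networks.

\appendix
\section{Proof of Lemma~\ref{lem:mix}}\label{app:mix}
\begin{proof}
\underline{Continuity:} Let $K_j\to K$. Suppose $z$ lies in a gap $(t,s)$ of $K$, and let $\delta>0$. For large $j$, the set $K_j$ avoids $[t+\delta,s-\delta]$ and has points within $\delta$ of both $t$ and $s$. Hence $(t_{K_j}(z),s_{K_j}(z))\to(t,s)$. Suppose instead that $z\in K\setminus\{0,1\}$ is not an endpoint of a gap. Then $K$ has points arbitrarily close to $z$ on both sides, so $(t_{K_j}(z),s_{K_j}(z))\to(z,z)$. These two cases omit only countably many $z$. Thus $\mu_{K_j}\to\mu_K$ weakly.

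\underline{Decomposition:} Let $\mu$ be admissible and fix $N\geq1$. Draw $(t,s)$ and $Z$ as in Section~\ref{sec:not}, and write $NZ=k+\theta$ with $k$ an integer and $0\leq\theta<1$. Then $k$ is uniform on $\{0,\dots,N-1\}$. The set
\[
I=\bigl\{j\in\{0,\dots,N-1\}:(j+\theta)/N\in[t,s]\bigr\}
\]
is an interval of integers containing $k$. Fix such an interval $J$ and $j\in J$. Given $(t,s)$ with $t<s$, the probability that $I=J$ and $k=j$ is $1/(N(s-t))$ times the Lebesgue measure of the set of $\theta$ that produce $J$. It does not depend on $j$. If $t=s$, then $I$ is a singleton. Hence $k$ is uniform on $I$ given $I$, and the numbers $y_J=N\Pr(I=J)/|J|$ satisfy
\[
\sum_{J\ni j}y_J=N\Pr(k=j)=1\qquad\forall\,j\in\{0,\dots,N-1\}.
\]
Regard $J=\{a,\dots,b-1\}$ as an arc from $a$ to $b$. Subtracting consecutive equations shows that $y$ is a unit flow from $0$ to $N$ in an acyclic digraph. It is therefore a convex combination of paths from $0$ to $N$. Dividing the vertices of a path by $N$ gives an element of $\K$. We obtain a probability measure $\pi_N$ on $\K$ under which $(a/N,b/N)$ is a gap with probability $y_J$.

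The measure $\int\mu_K\,d\pi_N(K)$ has mass $y_J|J|/N=\Pr(I=J)$ at the point $(a/N,b/N)$. If $I=\{a,\dots,b-1\}$, then $|a/N-t|\leq1/N$ and $|b/N-s|\leq1/N$. Hence $\int\mu_K\,d\pi_N(K)\to\mu$ weakly. Since $\K$ is compact, a subsequence of $(\pi_N)$ converges weakly to some $\pi$. By continuity, $\mu=\int\mu_K\,d\pi(K)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
\begin{proof}
Let $q=1/2$ and $\varepsilon=32^{-k}$, and define
\[
p'_T(x)=p^q_T(x)\bigl(1+\varepsilon\chi_T(x)\bigr),\qquad
\chi_T(x)=\begin{cases}1&\text{if }n_1=2,\\-5/9&\text{if }n_1=n_2=1,\\0&\text{otherwise.}\end{cases}
\]
The first two cases describe the taxa outside and inside the cherry of a clade of size three. Within such a clade, $p^q$ divides in the proportions $10:9:9$, so the total of the clade is unchanged. Hence $p'$ is a rule. For a clade $C$ with $|C|\geq3$ and $x\in C$, we have $p'_T(C)=p^q_T(C)$ and $\chi_T(x)=\chi_{T|C}(x)$. Thus~\eqref{eq:cons} holds for $C$. For smaller clades it holds by symmetry. So $p'$ is consistent. The sister sizes $(2,1)$ and $(1,2)$ give different shares, so $p'$ is not totally monotone by Proposition~\ref{prop:sizes}.

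It remains to verify~\eqref{eq:bm} for $|B|\leq k$. Let $a_i$, $b_i$ and $c_i$ be the numbers of taxa of $S_i$ in $A$, $B$ and $C\subseteq B$. Let $\chi(C)$ be the value of $\chi$ at $x$ in $T|(A\cup C\cup\{x\})$. By~\eqref{eq:series}, it suffices to show that
\[
\Sigma=\sum_{C\subseteq B}(-1)^{|C|}\bigl(1+\varepsilon\chi(C)\bigr)\prod_{i=1}^dg(a_i+c_i)\geq0
\]
whenever $g(c)=(s^c+t^c)/2$ with $s=2^{-j}$, $t=s/2$ and $j\geq0$. Put
\[
d_i=\sum_{c=0}^{b_i}\binom{b_i}{c}(-1)^cg(a_i+c)=\frac{s^{a_i}(1-s)^{b_i}+t^{a_i}(1-t)^{b_i}}{2}\geq0.
\]
Let $I=\{i:a_i\leq2\}$, and let $B'$ be the part of $B$ in the subtrees $S_i$, $i\in I$. The function $\chi$ does not distinguish between sister sizes of three or more, so $\chi(C)=\chi(C\cap B')$. Therefore
\[
\Sigma=\prod_{i\notin I}d_i\cdot\Bigl(\prod_{i\in I}d_i+\varepsilon\sum_{C\subseteq B'}(-1)^{|C|}\chi(C)\prod_{i\in I}g(a_i+c_i)\Bigr).
\]
If $b_i=0$, then $d_i=g(a_i)$. If $i\in I$ and $b_i\geq1$, then
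\[
d_i\geq\tfrac12t^{a_i}(1-t)^{b_i}\geq\tfrac18s^{a_i}2^{-b_i}\geq16^{-b_i}g(a_i).
\]
With $G=\prod_{i\in I}g(a_i)$, the first term in the bracket is thus at least $16^{-k}G$. Since $|\chi|\leq1$ and $g$ is non-increasing, the second term has absolute value at most $\varepsilon2^kG=16^{-k}G$. Hence $\Sigma\geq0$.
\end{proof}

\end{document}
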